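# The Price of Indivisibility in Weighted Alpha-Fair Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted alpha-fair allocation with merit-based weights achieves sub-linear regret for a divisible resource. Wang, Ye, Lin and Lui, who proved this, left the indivisible case open. We determine, up to universal constants, the minimax regret of allocating $A$ indivisible units to $N$ nodes over a known horizon $T$. The losses are convex, 1-Lipschitz in $\ell_1$, and fully revealed after each slot. For $T\ge A\ge N$, the minimax regret is
$$\Theta\big(A\sqrt{T\ln N}+N\sqrt{AT}\big).$$
The second term has no counterpart in the divisible problem. Over long horizons, the ratio to the divisible regret peaks at order $\sqrt{N/\ln N}$ when $A=N$, and returns to a constant when $A$ reaches $N^2/\ln N$. The optimal rate is attained by an exponential-time framework whose expected allocation is weighted alpha-fair in every slot.

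Without the fairness requirement, we also determine the optimal regret under one known convex minimum guarantee and a violation budget $V\le\min\{A,N\}T/2200$. Such a guarantee leaves the order of the divisible regret unchanged. With indivisible units, it forces a tradeoff between regret and violation.

**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** Indivisible resources, minimax regret, alpha-fair utility

## 1 INTRODUCTION

### 1.1 Background and Motivation

*1.1.1 Efficiency via Fairness.* The weighted alpha-fair utility [2] is a standard way to share a network resource. Wang, Ye, Lin and Lui [1] showed that it can also drive learning. Their EW-Alpha-Fair framework lowers the weight of a node according to the marginal loss observed there. The resulting fair allocations have sub-linear regret for arbitrary convex losses, and they meet minimum guarantees in the long run.

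*1.1.2 Indivisible Resources.* Servers, channels and accelerators come in whole units, and [1] closes by asking how to handle such resources. If the loss is a sum of per-node terms, randomized rounding suffices. However, the model of [1] also admits losses that couple the nodes, such as the largest shortfall over a family of routes. For these losses, rounding incurs a cost in every slot. Treating each integer allocation as a separate expert avoids that cost but discards convexity.

**QUESTION 1.** *How much regret does indivisibility add, and can weighted alpha-fair allocations attain the optimum?*

Rounding may also break a guarantee that the fractional allocation satisfies.

**QUESTION 2.** *With indivisible units, what is the best tradeoff between regret and minimum guarantee violation?*

### 1.2 Main Results and Key Contributions

We consider convex losses that are 1-Lipschitz in $\ell_1$, with full information and a known horizon. Regret is measured against the best integer allocation. Throughout the paper,
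$$K=\min\{A,N\},\qquad L=\ln(eN/K),$$
$$R_{\rm div}=A\min\{T,\sqrt{T\ln N}\},\qquad R_{\rm ind}=K\min\{T,\sqrt{ALT}\},\qquad R=R_{\rm div}+R_{\rm ind}.$$
The divisible minimax regret is classically $\Theta(R_{\rm div})$. All constants hidden in $O,\Omega,\Theta$ are universal.

- *Minimax Regret.* Without constraints, the indivisible minimax regret is $\Theta(R)$ for all $A,N,T$. The lower bound applies to every randomized framework (Theorem 1).
- *An Optimal Fair Framework.* A bounded correction to the weight update of [1] attains this rate with alpha-fair expected allocations. We also find the optimal regret at every prescribed fairness level (Theorem 1).
- *Regret–Violation Frontier.* Take one known convex guarantee, a budget $V\le KT/2200$, and no fairness requirement. The minimax regret is then $\Theta(R+A\min\{T,\sqrt{KLT},K^2LT/V\})$ (Theorem 2).
- *Stochastic Guarantees.* For a fixed number of unknown bounded i.i.d. guarantees, a restarted version has optimal regret. Its violation is within a factor $O(\ln 2T)$ of optimal (Theorem 3).

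Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents the framework and the theorems. Section 5 proves the lower bounds, and Section 6 concludes. The Appendix proves the upper bounds.

## 2 LITERATURE REVIEW

Two lines of work are relevant. Table 1 compares our result with the bounds that standard methods give.

**Table 1: Regret for $T\ge A\ge N$**

| Approach | Resource | Regret |
|---|---|---|
| Exponential weights [3] | Divisible | $\Theta(A\sqrt{T\ln N})$ |
| Exponential weights, then rounding [4] | Indivisible | $O(A\sqrt{T\ln N}+NT)$ |
| One expert per allocation [3] | Indivisible | $O(A\sqrt{NT\ln(eA/N)})$ |
| This paper | Indivisible | $\Theta(A\sqrt{T\ln N}+N\sqrt{AT})$ |

### 2.1 Learning with Integer Decisions

Online combinatorial optimization [5] treats linear losses. Agarwal *et al.* [6] allocate whole units under separable rewards and censored feedback. Lesage-Landry *et al.* [7] round gradient descent to binary decisions and bound its regret through the relaxed optimum. Fishelson *et al.* [8] note that lossless rounding of convex losses fails beyond one dimension.

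The closest work is by Cheng *et al.* [9], who compare the sample complexities of integer and continuous stochastic optimization. They give tight bounds on boxes, for possibly nonconvex losses on Euclidean balls, and for smooth strongly convex losses. These settings do not include convex Lipschitz losses on the simplex.

### 2.2 Learning with Long-Term Constraints

For convex decision sets and i.i.d. constraints, Yu *et al.* [10] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without Slater's condition. This already improves the exponents of [1]. Their method builds on the exponential penalties of Sinha and Vaze [11]. Both works rely on fractional decisions.

### 2.3 Techniques in This Paper

We borrow the following ingredients.

- Our hard losses use maxima of hinge functions indexed by a code. Feldman [12] introduced these to defeat empirical risk minimization.
- We split a loss into a linear part and a nonnegative Bregman remainder. Carmon *et al.* [13] used this split to analyze empirical risk minimizers.
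- Our tree of exponential weights is a form of chaining [14] and of nested logit choice [15].
- Theorem 3 combines a primal and a dual learner, as in [16], with exponentially growing penalties, as in [10, 11].

To our knowledge, three steps are new. The first is a lattice embedding that makes Feldman's losses hard for every algorithm at every granularity. The second is the use of occasional rounding to cancel the cost of learning the remainder. The third is the bounded weight correction.

## 3 SYSTEM MODEL

### 3.1 Online Allocation Problem

*3.1.1 Allocation Decision.* Fix integers $N\ge2$ and $A,T\ge1$, all known to the operator. Let
$$\mathcal X=\Big\{x\in\mathbb R_+^N:\sum_n x_n=A\Big\},\qquad \mathcal Z=\mathcal X\cap\mathbb Z^N .$$
In slot $t$, the operator draws an allocation $x_t\in\mathcal Z$ from a lottery.

*3.1.2 Allocation Performance.* Call $h:\mathbb R^N\to\mathbb R$ *admissible* if it is convex and $|h(x)-h(y)|\le\|x-y\|_1$ for all $x,y$. This is Assumption 1 of [1], with subgradients allowed and the derivative bound scaled to one.

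At the end of slot $t$, the operator learns an admissible loss $f_t$ and admissible guarantee functions $g_{t,1},\dots,g_{t,M}$. The losses are arbitrary but fixed in advance. The guarantee functions are i.i.d. across slots.

*3.1.3 Offline Benchmark.* The benchmark $x^\star$ minimizes $\sum_t f_t$ over
$$\{z\in\mathcal Z:\mathbb E g_{t,m}(z)\le0\text{ for all }m\},$$
which we assume is nonempty. A fractional benchmark is unattainable, as the loss $|x_1-1/2|$ shows.

### 3.2 Weighted Alpha-Fair Lotteries

For weights $w>0$ and $\alpha>0$, the $(w,\alpha)$-fair point of $\mathcal X$ has coordinates $Aw_n^{1/\alpha}/\sum_iw_i^{1/\alpha}$ [1, Proposition 1]. Every positive allocation has this form for some $w$. A fairness level therefore has content only when the weights are restricted.

**Definition 1.** *A framework has fairness level $\alpha$ if, for every loss sequence, each $\mathbb E x_t$ is $(w_t,\alpha)$-fair for weights satisfying $w_1=\mathbf 1$ and $|\ln(w_{t+1,n}/w_{t,n})|\le3$.*

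Thus the nodes start equal and gain or lose merit at a bounded rate. Without constraints, the weights of [1] obey this restriction with 1 in place of 3.

### 3.3 Problem Formulation

As in [1], the performance metrics are
$$Reg_T=\mathbb E\sum_{t=1}^T\big[f_t(x_t)-f_t(x^\star)\big],\qquad Vio_T=\sum_{m=1}^M\mathbb E\Big[\Big(\sum_{t=1}^Tg_{t,m}(x_t)\Big)^+\Big].$$
The *minimax regret* of a class of frameworks is the infimum, over that class, of the worst-case $Reg_T$. Since $\mathcal X$ has diameter $2A$, we always have $|Reg_T|\le2AT$.

## 4 CORRECTED ALPHA-FAIR FRAMEWORK

### 4.1 Core Idea

We first show that the weights of [1] must be changed.

**Example 1.** Let $N=3$, $A=4$, and $f_t(x)=\frac13(|x_1+2x_2-3x_3|-\frac12)^+$. This loss vanishes near the uniform allocation, so EW-Alpha-Fair stays there forever. The only integer allocation with zero loss is $(3,0,1)$, and all others lose at least $1/6$. A lottery with uniform mean gives $(3,0,1)$ probability at most $4/9$. Hence every unbiased implementation of EW-Alpha-Fair has regret at least $5T/54$.

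Our framework keeps both a fair fractional point $y_t$ and a distribution $p_t$ on integer allocations.

- **Linear part.** The node weights learn the tangent of $f_t$ at $y_t$, at the same cost as in the divisible problem.
- **Remainder.** The distribution $p_t$ learns the nonnegative gap between $f_t$ and that tangent. If this gap has mean $J_t$, learning at rate $\gamma$ costs at most $\gamma J_t$.
- **Cancellation.** With probability $\gamma$, we round $y_t$ instead of sampling from $p_t$. This saves $\gamma J_t$ and costs at most $2\gamma K$.

The per-slot learning cost thus scales with the rounding error $K$, although $J_t$ may be of order $A$.

### 4.2 Framework Design

The inputs are a nonempty set $\mathcal F\subseteq\mathcal Z$, a level $\alpha>0$, a rate $\gamma\in(0,1]$, and a rounding probability $\beta\in[0,\gamma]$.

*4.2.1 Rounding and Repair.* For $y\in\mathcal X$, $\mathrm{Round}(y)$ is systematic sampling [4]. Draw $U$ uniformly from $[0,1)$ and set
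$$x_n=\Big\lfloor U+\sum_{i\le n}y_i\Big\rfloor-\Big\lfloor U+\sum_{i<n}y_i\Big\rfloor .$$
Then $x\in\mathcal Z$, $\mathbb Ex=y$, and $x_n\in\{\lfloor y_n\rfloor,\lceil y_n\rceil\}$. Hence $\mathbb E|x_n-y_n|\le\min\{1/2,2y_n\}$, which gives
$$\mathbb E\|\mathrm{Round}(y)-y\|_1\le2K. \tag{1}$$

Now let $z\in\mathcal Z$ be random with mean $\bar z$. To *repair $z$ towards $y$*, take each node with $\bar z_n>y_n$ and withdraw each of its units with probability $1-y_n/\bar z_n$. Give each withdrawn unit to node $i$ with probability proportional to $(y_i-\bar z_i)^+$. On average $\|\bar z-y\|_1/2$ units move, so the result $x\in\mathcal Z$ satisfies
$$\mathbb Ex=y,\qquad \mathbb E\|x-z\|_1=\|\bar z-y\|_1. \tag{2}$$

*4.2.2 Tree of Allocations.* Let $H\ge1$ be the least integer with $4^{H-1}K\ge A$. The root, at level 0, is $\mathcal F$. For $1\le j\le H$, the cells of level $j$ group the points $z\in\mathcal F$ by the label $\lfloor z/4^{H-j}\rfloor$, taken coordinatewise. These partitions are nested, and the leaves are singletons.

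Put $\kappa_j=64A2^{-j}/\gamma$. For a score $S:\mathcal F\to\mathbb R$, set $\Phi_{\{z\}}(S)=S(z)$ at the leaves. For a cell $C$ of level $j-1$, set
$$\Phi_C(S)=-\kappa_j\ln\sum_{C'\text{ child of }C}e^{-\Phi_{C'}(S)/\kappa_j}.$$
Write $\Phi$ for the value at the root.

Each $\Phi_C$ is smooth, concave and nondecreasing. It commutes with adding a constant to $S$, and it is at most $\min_CS$. The gradient $\nabla\Phi(S)$ is a distribution on $\mathcal F$. To sample from it, walk down the tree and choose each child with probability proportional to its term in the sum above.

*4.2.3 Corrected Merit-Based Weight.* Let $\lambda_t=\ln w_t$ and $F_t=\sum_{s\le t}f_s$. The correction to the weights maximizes the concave potential
$$P_t(\lambda)=\Phi\big(F_t+\langle\lambda,\cdot\rangle\big)-A\alpha\ln\sum_ne^{\lambda_n/\alpha}.$$

**Algorithm 1: Corrected Alpha-Fair Framework.** Set $\lambda_1=0$. In slot $t$:

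1. Let $y_t$ be the $(e^{\lambda_t},\alpha)$-fair point. Let $p_t=\nabla\Phi(F_{t-1}+\langle\lambda_t,\cdot\rangle)$, and let $\bar z_t$ be its mean.
2. Allocate by one of two rules, chosen at the start.
   - *Fair rule:* with probability $\beta$, play $\mathrm{Round}(y_t)$. Otherwise draw $z\sim p_t$ and play its repair towards $y_t$.
   - *Safe rule:* with probability $\beta$, play $\mathrm{Round}(\bar z_t)$. Otherwise play $z\sim p_t$.
3. Observe $f_t$ and take a subgradient $d_t$ at $y_t$.
4. Let $\lambda_{t+1}$ maximize $P_t$ over the box $\|\lambda-(\lambda_t-d_t)\|_\infty\le2$.

The center of this box is the update of [1]. Under the fair rule, $\mathbb Ex_t=y_t$ and $\|\lambda_{t+1}-\lambda_t\|_\infty\le3$, so the framework has fairness level $\alpha$.

**Remark 1.** *Algorithm 1 may take exponential time, and for general losses some inefficiency is to be expected.* Given a 3-SAT formula with $n$ variables, create a node for each literal and let $A=n$. The convex function
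$$\sum_i|x_i+x_{\neg i}-1|+\sum_{\text{clauses }c}\Big(1-\sum_{l\in c}x_l\Big)^+$$
is zero at satisfying assignments and at least one elsewhere on $\mathcal Z$. After scaling, a polynomial-time framework with regret $\mathrm{poly}(N)\sqrt T$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.3 Performance Analysis

Write $\mathbb E_t[h]$ for the average of a function $h$ under the lottery of slot $t$. This lottery depends only on the functions revealed earlier. The main inequality behind our upper bounds is the following.

**Proposition 1.** *Under either rule, for all admissible losses, all $\tau\ge1$ and all $u\in\mathcal F$,*
$$\sum_{t\le\tau}\big(\mathbb E_t[f_t]-f_t(u)\big)\le A\alpha\ln N+\frac{A\tau}{2\alpha}+4A+\frac{256AKL}{\gamma}+2\beta K\tau+4(\gamma-\beta)A\tau. \tag{3}$$

Our first theorem answers Question 1.

**Theorem 1.** *Let $M=0$.*

*(i) The minimax regret over all frameworks is $\Theta(R)$.*

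*(ii) For every $\alpha>0$, the minimax regret over frameworks of fairness level $\alpha$ is*
$$\Theta\big(R+A\min\{T,\alpha\ln N\}\big).$$

**Remark 2.** *For $T\ge AL$, the price of indivisibility is*
$$\frac{R}{R_{\rm div}}=1+\begin{cases}\sqrt{A\ln(eN/A)/\ln N},&A\le N,\\[2pt] N/\sqrt{A\ln N},&A\ge N.\end{cases}$$
*It is largest when there is one unit per node. Fairness levels up to $R/(A\ln N)$ cost only a constant factor.*

At $A=N$ and $T\ge N$, our lower bound exceeds the classical one by a factor of order $\sqrt{N/\ln N}$. At $A=N^2$ and $T\ge N^3$, our upper bound improves both earlier indivisible entries of Table 1 by at least that order.

The next theorem answers Question 2.

**Theorem 2.** *Suppose there is a single fixed admissible guarantee $g$, announced in advance. Let $0\le V\le KT/2200$. Over all frameworks with $Vio_T\le V$ on every such instance, the minimax regret is*
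$$\Theta\Big(R+A\min\Big\{T,\ \sqrt{KLT},\ \frac{K^2LT}{V}\Big\}\Big),$$
*where the last entry is infinite if $V=0$.*

**Remark 3.** *For $A\ge N$ and $N^{3/2}\sqrt T\le V\le NT/2200$, every such framework has worst-case regret satisfying*
$$Reg_T\cdot V=\Omega(AN^2T).$$
*At $V=0$ and $T\ge N$, the price $\sqrt{N/\ln N}$ persists however large $A$ becomes.* By contrast, with a divisible resource, entropic mirror descent on $\{g\le0\}$ has zero violation and regret $O(R_{\rm div})$.

Finally, we return to the stochastic guarantees of [1].

**Theorem 3.** *Suppose the $M\ge1$ guarantees have an unknown distribution and satisfy $|g_{t,m}|\le2A$ on $\mathcal Z$. Put $R_M=R+A\sqrt{T\ln(M+1)}$. Some framework achieves*
$$Reg_T=O(R_M),\qquad Vio_T=O(MR_M\ln 2T).$$
*Conversely, every framework has $Vio_T=\Omega(R)$ on some instance with $M=1$ and zero losses.*

The framework of Theorem 3 resets its weights $O(\ln2T)$ times in expectation. Its lottery means satisfy the conditions of Definition 1 only between resets.

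## 5 LOWER BOUNDS

Our instances hide one good allocation among many. In this section, the framework is arbitrary.

### 5.1 Hard Instances

*5.1.1 A Hidden Index.* Let $\mathcal V$ be a set of size $\nu\ge2$, and let $q\in(0,1]$ and $\varepsilon\in(0,1/2]$. Draw $u$ uniformly from $\mathcal V$. Given $u$, the slots are independent, and each is *active* with probability $q$.

An active slot reveals independent bits $(\sigma_{t,v})_{v\in\mathcal V}$. The bit of $u$ has mean $1/2-\varepsilon$, and the others have mean $1/2$. In an inactive slot, all bits are zero.

**Lemma 1.** *If $32q\varepsilon^2T\le\ln\nu$, then any randomized guess $\hat u$ based on at most $T$ slots differs from $u$ with probability at least $1/4$.*

*Proof.* We may also reveal which slots are active. Let $\mathbb P_v$ be the law given $u=v$, and let $\mathbb P_0$ be the law with $\varepsilon=0$. Under $\mathbb P_0$, the likelihood ratio $d\mathbb P_v/d\mathbb P_0$ has mean one and second moment
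$$(1+4q\varepsilon^2)^T\le\nu^{1/8}\le1+(\nu-1)/8.$$
By Cauchy–Schwarz,
$$\mathbb P_v(\hat u=v)\le\mathbb P_0(\hat u=v)+\sqrt{\mathbb P_0(\hat u=v)(\nu-1)/8}.$$
Averaging over $v$ bounds the success probability by $1/\nu+\sqrt{(1-1/\nu)/8}$, which is at most $3/4$. ∎

*5.1.2 A Lattice Embedding.* For convex losses, averaging the candidates would let the operator avoid guessing $u$. We therefore need well-separated candidates whose convex hull stays away from all other integer allocations.

**Lemma 2.** *Let $K\ge33$, $k=\lfloor K/33\rfloor$ and $b=\lfloor A/k\rfloor$. There are a set $\mathcal V\subseteq\mathcal Z$ with $\ln|\mathcal V|\ge kL/4$ and admissible functions $\phi_v$, $v\in\mathcal V$, such that:*

*(a) $0\le\phi_v\le A$ on $\mathcal Z$, $\phi_v(v)=bk/2$, and $\phi_v=0$ on $\mathcal V\setminus\{v\}$.*

*(b) Let $\psi$ be the $\ell_1$-distance to $\mathrm{conv}\,\mathcal V$, which is admissible. Every $x\in\mathcal Z$ satisfies*
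$$\min_{v\in\mathcal V}\|x-v\|_1\le2b\,\psi(x).$$

*Proof.* Put $s=\lfloor(N-1)/(2k)\rfloor$. Since $N\ge33$, we have $(N-1)/(2k)\ge16N/K$. Thus $s\ge16$ and $\ln s\ge\ln(8N/K)\ge L$.

At most $2^ks^{k/2}$ words of $\{1,\dots,s\}^k$ agree with a given word in more than $k/2$ positions. Greedy selection therefore gives at least $(s/4)^{k/2}\ge s^{k/4}$ words, any two of which agree in at most $k/2$ positions. Encode each letter by its indicator vector. This yields vectors $c\in\{0,1\}^{ks}$ with $k$ ones each and pairwise inner products at most $k/2$.

Write $x=(x',x'',x''')$, where the first two blocks have length $ks$. The third block is nonempty because $2ks\le N-1$. For each $c$, define
$$v=\big(c,\ (b-1)c,\ (A-bk,0,\dots,0)\big),\qquad \phi_v(x)=\big(\langle c,x'+x''\rangle-bk/2\big)^+ .$$
Property (a) follows from the bound on the inner products.

For (b), write a point of $\mathrm{conv}\,\mathcal V$ nearest to $x$ as $\mathbb Ev$ for a random $v\in\mathcal V$, and put $\bar c=\mathbb Ec$. Each $x'_n$ is an integer, so $|x'_n-\cdot|$ is affine on $[0,1]$. Consequently,
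$$\mathbb E\|x'-c\|_1=\|x'-\bar c\|_1\le\psi(x).$$
The triangle inequality then gives $\mathbb E\|c-\bar c\|_1\le2\psi(x)$.

The first and third blocks contribute the same amounts to $\mathbb E\|x-v\|_1$ as to $\|x-\mathbb Ev\|_1$. Applying the triangle inequality to the second block,
$$\mathbb E\|x-v\|_1\le\psi(x)+(b-1)\,\mathbb E\|c-\bar c\|_1\le2b\,\psi(x).\qquad∎$$

We will use the bounds $k\ge K/66$ and $bk\ge A/2$.

*5.1.3 The Key Inequality.* Run the experiment of Section 5.1.1 on the set $\mathcal V$ of Lemma 2. Define the admissible functions $\ell_t=\max_v\sigma_{t,v}\phi_v$.

**Lemma 3.** *Suppose $32q\varepsilon^2T\le kL/4$. If each $x_t\in\mathcal Z$ depends only on earlier slots and private randomness, then*
$$\mathbb E\sum_t\big[\ell_t(x_t)-\ell_t(u)\big]+qb\;\mathbb E\sum_t\psi(x_t)\ \ge\ \frac{qbk\varepsilon T}{8}. \tag{4}$$

*Proof.* Let $v_t$ be a point of $\mathcal V$ nearest to $x_t$. By Lemma 2,
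$$\ell_t(x_t)\ge\sigma_{t,v_t}\big(bk/2-2b\psi(x_t)\big),\qquad \ell_t(u)=\sigma_{t,u}\,bk/2.$$
Condition on $u$ and $x_t$. The bit $\sigma_{t,v_t}$ has mean at most $q/2$. If $v_t\neq u$, its mean exceeds that of $\sigma_{t,u}$ by $q\varepsilon$. Hence
$$\mathbb E\big[\ell_t(x_t)-\ell_t(u)+qb\psi(x_t)\big]\ge\tfrac12qbk\varepsilon\;\mathbb P(v_t\ne u).$$
Apply Lemma 1 to the guess $v_t$ and sum over $t$. ∎

### 5.2 Proofs of the Lower Bounds

Each random instance below yields a fixed hard instance by averaging.

*5.2.1 Theorem 1.* We bound the three terms separately.

**The term $R_{\rm div}$.** This is the classical argument. Use Lemma 1 with $\mathcal V=\{1,\dots,N\}$, $q=1$ and $\varepsilon=\min\{1/2,\sqrt{\ln N/(32T)}\}$. Let $f_t(x)=\sum_n\sigma_{t,n}x_n$. Guessing node $n$ with probability $x_{t,n}/A$ shows that $\mathbb Ex_{t,u}\le3A/4$. The expected regret against giving everything to node $u$ is thus at least $A\varepsilon T/4=\Omega(R_{\rm div})$.

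If $K<33$, then
$$R_{\rm ind}\le A\min\{T,\sqrt{KLT}\}=O(R_{\rm div}).$$
In the rest of this section we may therefore assume $K\ge33$ whenever we use Lemma 2.

**The term $R_{\rm ind}$.** Take
$$q=1/b,\qquad \varepsilon=\tfrac1{16}\min\{1,\sqrt{AL/T}\},\qquad f_t=(\ell_t+\psi)/2.$$
Then $32q\varepsilon^2T\le AL/(8b)\le kL/4$. Since $\psi(u)=0$, inequality (4) gives expected regret at least $k\varepsilon T/16=\Omega(R_{\rm ind})$ against $u$.

**The fairness term.** Let $f_t(x)=-x_1$. Definition 1 gives $w_{t,1}/w_{t,n}\le e^{6(t-1)}$. As long as $t-1\le\alpha\ln N/6$, it follows that
$$\mathbb Ex_{t,1}\le AN/(2N-1)\le2A/3.$$
The regret is therefore at least $\frac A3\min\{T,\alpha\ln N/6\}$. ∎

*5.2.2 Theorem 2.* Take $g=\psi$ and $f_t=\ell_t$, so that $u$ is feasible. Put $\Lambda=kL/128$ and
$$\varepsilon=\max\Big\{\frac{16V}{kT},\ \min\Big\{\frac12,\sqrt{\frac\Lambda T}\Big\}\Big\},\qquad q=\min\Big\{1,\frac{\Lambda}{\varepsilon^2T}\Big\}.$$
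The bound on $V$ ensures $\varepsilon\le1/2$. The choice of $q$ ensures the hypothesis of Lemma 3.

Since $\mathbb E\sum_t\psi(x_t)\le V\le k\varepsilon T/16$, inequality (4) gives expected regret at least
$$\frac{qbk\varepsilon T}{16}\ \ge\ \frac A{32}\min\Big\{\varepsilon T,\frac\Lambda\varepsilon\Big\}\ \ge\ \frac A{32}\min\Big\{\frac T2,\sqrt{\Lambda T},\frac{\Lambda kT}{16V}\Big\}.$$
This is the second term of the theorem. The term $\Omega(R)$ follows from Theorem 1 with $g=0$. ∎

*5.2.3 Theorem 3.* Consider either random instance of Section 5.2.1. The number $\zeta=\mathbb E[f_t(u)\mid u]$ does not depend on the hidden allocation $u$, and $0\le f_t\le3A/2$ on $\mathcal Z$.

Use $g_t=f_t-\zeta$ as the guarantee, with zero losses. Given $u$, these functions are i.i.d. and bounded by $2A$, and $u$ is feasible in expectation. Averaged over $u$, the violation is at least $\mathbb E\sum_t[f_t(x_t)-f_t(u)]$. One of the two instances makes this $\Omega(R)$. ∎

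## 6 CONCLUSION AND FUTURE WORK

We determined the order of the minimax regret for indivisible allocation with convex Lipschitz losses and full information. Lotteries with weighted alpha-fair means attain it after a bounded correction to the merit-based weights. We also found the regret–violation frontier for one known guarantee.

Two questions remain. Theorem 3 leaves a logarithmic gap in the violation. Theorems 1 and 2 treat the fairness level and the violation budget separately, and we do not know their joint frontier.

## APPENDIX: PROOFS OF THE UPPER BOUNDS

### A.1 Properties of the Tree

**Lemma 4.** *(a) $\Phi(0)\ge-256AKL/\gamma$.*

*(b) If $D:\mathcal F\to\mathbb R$ is nonnegative and 2-Lipschitz in $\ell_1$, then for every $S$,*
$$\Phi(S+D)-\Phi(S)\ge(1-\gamma)\,\mathbb E_{z\sim\nabla\Phi(S)}D(z).$$

*Proof.* Note first that $H\ge2$ implies $K=N$, $L=1$ and $4^{H-2}N<A$.

(a) A label of level $j$ is a nonnegative integer vector with sum at most $K4^{j-1}$. The number $n_j$ of cells at that level is therefore at most $\binom{N+K4^{j-1}}{N}$. For $j=1$, this is at most $(2eN/K)^K$. For $j\ge2$, it is at most $(e4^j)^N$. In both cases $\ln n_j\le KL(1+j\ln4)$.

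Each $\Phi_C$ at level $j-1$ is at least the minimum over its children minus $\kappa_j\ln n_j$. Hence
$$-\Phi(0)\le\sum_j\kappa_j\ln n_j\le64(1+2\ln4)AKL/\gamma\le256AKL/\gamma.$$

(b) A cell of level $j<H$ has diameter at most $r_j=16A4^{-j}$. This is clear at the root. For $j\ge1$, the diameter is at most $N4^{H-j}<r_j$. Observe also that $r_{j-1}/\kappa_j=\gamma2^{-j}$.

Put $\Delta_C=\Phi_C(S+D)-\Phi_C(S)$. By monotonicity and translation, $\Delta_C$ lies between $\min_CD$ and $\max_CD$.

Fix a cell $C$ of level $j-1$, and let $m=\min_CD\ge0$. Let $C'$ be the random child chosen by the walk for $S$, and put $Y=\Delta_{C'}-m\in[0,2r_{j-1}]$. Using $-\ln a\ge1-a$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\begin{aligned}\Delta_C&=m-\kappa_j\ln\mathbb Ee^{-Y/\kappa_j}\ \ge\ m+\mathbb EY-\frac{\mathbb EY^2}{2\kappa_j}\\&\ge m+(1-\gamma2^{-j})\,\mathbb EY\ \ge\ (1-\gamma2^{-j})\,\mathbb E\Delta_{C'}.\end{aligned}$$
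Iterate from the root to the leaves, and use $\prod_j(1-\gamma2^{-j})\ge1-\gamma$. ∎

### A.2 Proof of Proposition 1

Define
$$D_t(x)=f_t(x)-f_t(y_t)-\langle d_t,x-y_t\rangle,\qquad J_t=\mathbb E_{z\sim p_t}D_t(z),\qquad e_t=\|\bar z_t-y_t\|_1.$$
The function $D_t$ is nonnegative and 2-Lipschitz, and it vanishes at $y_t$. Thus $0\le J_t\le4A$.

**Loss in one slot.** By (1), the rounding branch of either rule has mean loss at most $f_t(y_t)+e_t+2K$. By (2), the other branch of the fair rule has mean loss at most $f_t(y_t)+J_t+2e_t$. The other branch of the safe rule has mean loss at most $f_t(y_t)+J_t+e_t$. Under both rules,
$$\mathbb E_t[f_t]\le f_t(y_t)+(1-\gamma)J_t+2e_t+2\beta K+4(\gamma-\beta)A. \tag{5}$$

**Merit step.** In passing from $P_{t-1}(\lambda_t)$ to $P_t(\lambda_t-d_t)$, the argument of $\Phi$ changes by $D_t+f_t(y_t)-\langle d_t,y_t\rangle$. By Hoeffding's lemma, the second term of the potential changes by
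$$-A\alpha\ln\sum_n\frac{y_{t,n}}Ae^{-d_{t,n}/\alpha}\ \ge\ \langle d_t,y_t\rangle-\frac A{2\alpha}.$$
Together with Lemma 4(b), this gives
$$P_t(\lambda_t-d_t)-P_{t-1}(\lambda_t)\ge f_t(y_t)+(1-\gamma)J_t-\frac A{2\alpha}. \tag{6}$$

**Correction step.** The gradient of $P_t$ at $\lambda_{t+1}$ is $\bar z_{t+1}-y_{t+1}$. By first-order optimality, $\lambda_{t+1}$ maximizes the inner product with this gradient over the box. Concavity then gives
$$P_t(\lambda_{t+1})-P_t(\lambda_t-d_t)\ge\big\langle\bar z_{t+1}-y_{t+1},\ \lambda_{t+1}-(\lambda_t-d_t)\big\rangle=2e_{t+1}. \tag{7}$$
So the correction pays for the repair in the next slot.

**Summation.** Lemma 4(a) gives $P_0(0)\ge-256AKL/\gamma-A\alpha\ln N$. For every $\lambda$,
$$P_\tau(\lambda)\le F_\tau(u)+\langle\lambda,u\rangle-A\max_n\lambda_n\le F_\tau(u).$$
Sum (6) and (7) over $t\le\tau$, substitute into the sum of (5), and use $2e_1\le4A$. This proves (3). ∎

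### A.3 Proofs of the Theorems

We use the standard bound for exponential weights [3, Theorem 2.2]. With $n$ experts, rate $\eta$, and losses in an interval of length $\rho$, the regret after $\tau$ rounds is at most $\ln n/\eta+\eta\rho^2\tau/8$.

**Theorem 1.** A framework of level $\alpha'$ also has every level $\alpha\le\alpha'$, as one sees by replacing $w$ with $w^{\alpha/\alpha'}$. We run at level $\alpha'=\max\{\alpha,\sqrt{T/\ln N}\}$.

If $T\ge AL$, use the fair rule with $\mathcal F=\mathcal Z$ and $\beta=\gamma=\sqrt{AL/T}$. By (3), the regret is at most $O(A\alpha'\ln N)+258K\sqrt{ALT}$.

If $T<AL$, set $\lambda_{t+1}=\lambda_t-d_t$ and always play $\mathrm{Round}(y_t)$. The standard bound, applied to the tangents, and (1) give regret at most $O(A\alpha'\ln N)+2KT$.

In both cases the regret is $O(A\alpha'\ln N+R_{\rm ind})$. It is also at most $2AT$. These two bounds prove (ii), and taking $\alpha=\sqrt{T/\ln N}$ proves (i). Both bounds hold on every prefix of the horizon. ∎

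**Theorem 2.** If $T\le\ln N$, or if the minimum in the theorem equals $T$, playing any fixed feasible allocation suffices.

Otherwise, use the safe rule with $\mathcal F=\{z\in\mathcal Z:g(z)\le0\}$ and $\alpha=\sqrt{T/\ln N}$. The first three terms of (3) are then $O(R_{\rm div})$. Convexity gives $g(\bar z_t)\le0$, so (1) yields $Vio_T\le2\beta KT$.

If the minimum equals $\sqrt{KLT}$, take $\beta=0$ and $\gamma=\sqrt{KL/T}\le1$. The remaining terms of (3) total $260A\sqrt{KLT}$.

If the minimum equals $K^2LT/V$, take $\beta=\gamma=\min\{V/(2KT),\sqrt{AL/T}\}$. Then $Vio_T\le V$, and the remaining terms total at most
$$512AK^2LT/V+258K\sqrt{ALT}.$$
For $T\ge AL$, we have $K\sqrt{ALT}=R_{\rm ind}$. For $T<AL$, we have $K\sqrt{ALT}\le AKL\le AK^2LT/V$. ∎

**Theorem 3.** The primal learner is the framework of Theorem 1(i). On every admissible sequence of length at most $T$, its lottery-averaged regret is at most some $B=O(R)$.

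The dual learner runs exponential weights on $\{0,\dots,M\}$ with rewards $\mathbb E_t[g_{t,m}]$, where $g_{t,0}=0$. Call its distribution $\mu_t$. With the rate tuned for $T$, its regret on every prefix is at most $B'=3A\sqrt{T\ln(M+1)}$. Put $W=2B+B'$, and note that $W\ge2A\sqrt T$.

Run in epochs $i=0,1,\dots$, restarting both learners at the start of each. In epoch $i$, feed the primal learner the admissible function
$$\frac{f_t+2^i\sum_m\mu_{t,m}g_{t,m}}{1+2^i}.$$
Let $Q_i=\max_{0\le m\le M}\sum_t\mathbb E_t[g_{t,m}]$, with the sum over the slots of the epoch. End the epoch as soon as $Q_i\ge3W$. Thus $0\le Q_i\le4W$.

Within epoch $i$, the two regret bounds give
$$\sum_t\big(\mathbb E_t[f_t]-f_t(x^\star)\big)\le2^i(W-Q_i)+2^i\sum_t\sum_m\mu_{t,m}g_{t,m}(x^\star).$$
The epoch index and $\mu_t$ are determined before slot $t$. The last term, summed over all epochs, therefore has nonpositive expectation.

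Let $I$ be the index of the epoch containing slot $T$. Every earlier epoch has $Q_i\ge3W$, so
$$Reg_T\le\mathbb E\big[-2W(2^I-1)+2^IW\big]=2W-W\,\mathbb E2^I\le W.$$
Since $Reg_T\ge-2AT$, we also get $\mathbb E2^I\le2+\sqrt T$. By Jensen's inequality, $\mathbb EI\le\log_2(2+\sqrt T)$.

For each $m$, we have $\sum_{t\le T}\mathbb E_t[g_{t,m}]\le4W(I+1)$. The terms $g_{t,m}(x_t)-\mathbb E_t[g_{t,m}]$ are martingale differences of variance at most $4A^2$. Their sum thus has mean absolute value at most $2A\sqrt T\le W$. Therefore
$$Vio_T\le MW\big(5+4\log_2(2+\sqrt T)\big).\qquad∎$$
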